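# Non-parametric Thompson Sampling with Logarithmically Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Non-parametric TS, the asymptotically optimal bandit algorithm of Riou and Honda for rewards in $[0,1]$, which scores each arm by a Dirichlet-weighted average of all its past rewards. Its memory grows linearly with time, and its known cheaper variants are different policies, guaranteed at best to share the leading term of its regret. We ask how much of the history the algorithm itself really uses. We prove that the size and the first $2M$ power sums of a data set determine the law of its Dirichlet-weighted average with worst-case Kolmogorov error of exact order $4^{-M}/\sqrt M$, whatever the number, range and spacing of the data. This leads to an algorithm, Quadrature TS, which keeps $M+1$ weighted atoms per arm. With $K$ arms and $M=\lceil\log_2(KT)\rceil$, its whole sequence of $T$ actions is within $o(1/T)$ of that of Non-parametric TS in total variation, so the two expected regrets differ by $o(1)$ uniformly over all instances. Conversely, a policy with continuously updated statistics needs order $\log T$ of them to imitate Non-parametric TS on every reward sequence. Asymptotic optimality costs much less: Quadrature TS attains it whenever $M$ tends to infinity, however slowly.

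**Keywords:** Thompson Sampling, Multi-armed Bandit Problem, Bayesian Bootstrap, Gaussian Quadrature

## 1. Introduction

In a multi-armed bandit, an agent repeatedly chooses one of $K$ unknown distributions and receives a reward drawn from it. Its performance over $T$ rounds is measured by the regret, the expected shortfall with respect to the best arm. For rewards in $[0,1]$, the lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996) is attained by DMED (Honda and Takemura, 2010), and also by the simpler Non-parametric TS (Riou and Honda, 2020). The latter appends the value $1$ to the rewards of each arm, averages them with uniformly random weights as in the Bayesian bootstrap (Rubin, 1981), and pulls the arm with the largest average.

Non-parametric TS keeps every reward, and the existing ways around this cost fall into three categories. The first rounds the rewards to a grid, as in the Multinomial TS of Riou and Honda (2020). Belomestny et al. (2023) proved that a grid of size $O(\log T)$ with a suitable prior is asymptotically optimal. For an unknown horizon, they keep the raw rewards and round them again from time to time. The second category subsamples the history: Vashishtha and Maillard (2026) obtain regret $\sum_k 80\log T/\Delta_k+O(1)$ with a reservoir of size of order $\log T/\Delta_{\min}^2$, where the $\Delta_k$ are the gaps. The third leaves Thompson Sampling and approximates the divergence used by DMED, either from a fixed number of moments (Honda and Takemura, 2012) or by an online portfolio algorithm (Baudry et al., 2023).

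Each of these methods defines a new policy whose regret must be analyzed afresh, and none is shown to behave like Non-parametric TS. For example, suppose that an arm has returned $n$ times the midpoint of a grid cell of width $1/M$. Its Dirichlet average fluctuates on the scale $1/n$, but after randomized rounding it fluctuates on the scale $1/(M\sqrt n)$. The two scales agree only when the grid has about $\sqrt n$ points.

Riou and Honda (2020, Remark 2) observed that *equal* rewards can be merged into one weighted atom without changing their algorithm at all. In this paper, we ask whether *unequal* rewards can be merged with almost no change, and how many atoms must remain. We show that when they are merged by Gauss–Radau quadrature, the error decays like $4^{-M}$ in the number of atoms, independently of the number of rewards. As a result, $O(\log (KT))$ numbers per arm reproduce the entire trajectory of Non-parametric TS, and every finite-time or worst-case bound on its expected regret transfers with an additive $o(1)$. We also show that the order $\log T$ is necessary for this purpose, whereas any diverging number of atoms gives asymptotic optimality.

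The closest result of this type that we know concerns sums of independent Bernoulli variables, which are determined by $d$ moments up to distance $2^{-\Theta(d)}$ (Roos, 2000; Daskalakis and Papadimitriou, 2015; Diakonikolas et al., 2016). Gaussian quadrature has also been used to approximate a given generalized gamma convolution by a finite sum of gamma variables (Furman et al., 2020). Our difficulty is to obtain a sharp bound that holds uniformly over data sets. Estimates based on the range of the data deteriorate with the sample size, and a few outliers can dominate all the moments. We instead bound the quadrature error by the modulus of the characteristic function that is being approximated, so that the error is large only at frequencies that hardly matter. The argument is similar in spirit to superlinear convergence bounds for Krylov methods (Moret, 1997).

## 2. Preliminaries

In this section, we fix the model and recall Non-parametric TS.

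Arm $k\in[K]$ has distribution $F_k$ on $[0,1]$ and mean $\mu_k$. We write $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. The arm pulled at round $t$ is $I(t)$, and $R_T=\sum_{t=1}^T\Delta_{I(t)}$.

A *reward table* is an array $r=(r_{k,n})$ with entries in $[0,1]$, where $r_{k,n}$ is returned by the $n$-th pull of arm $k$. We denote by $P_r^\pi$ the law of $(I(1),\dots,I(T))$ when policy $\pi$ is run on table $r$. The stochastic bandit corresponds to independent entries $r_{k,n}\sim F_k$.

The optimal coefficient of $\log T$ in the regret is $\sum_{k:\Delta_k>0}\Delta_k/\mathcal K_{\inf}(F_k,\mu^*)$, where $\mathcal K_{\inf}(F,\mu)$ is the infimum of $\mathrm{KL}(F\|G)$ over distributions $G$ on $[0,1]$ with mean larger than $\mu$. For $\mu\in(0,1)$, Honda and Takemura (2010, Theorem 8) give the dual form
$$
\mathcal K_{\inf}(F,\mu)=\sup_{\lambda\in[0,1)}\int\log\Big(1+\lambda\frac{\mu-x}{1-\mu}\Big)dF(x). \tag{1}
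$$

For a measure $\alpha=\sum_jw_j\delta_{x_j}$ on $\mathbb R$ with finitely many atoms and positive weights, let $V_\alpha=\sum_jL_jx_j$ with $L\sim\mathrm{Dir}(w)$. Equivalently,
$$
V_\alpha=\frac{\sum_jG_jx_j}{\sum_jG_j},\qquad G_j\sim\mathrm{Gamma}(w_j,1)\text{ independent}. \tag{2}
$$
We call $\alpha$ a *counting measure* if its weights are integers.

For an arm with rewards $X_1,\dots,X_n$, Non-parametric TS draws $V_\alpha$ with $\alpha=\delta_1+\sum_j\delta_{X_j}$. It does so independently across arms and rounds, and pulls the arm with the largest draw. In all algorithms, ties go to the smallest arm number.

We write $\alpha\equiv_d\beta$ if $\int x^jd\alpha=\int x^jd\beta$ for $j=0,\dots,d$. The Kolmogorov distance is $d_{\rm K}(V,V')=\sup_c|P(V>c)-P(V'>c)|$, and $d_{\rm TV}$ is the total variation distance.

## 3. Proposed Algorithm

In this section, we define the merging operation and the resulting algorithm.

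Let $\alpha$ be a finitely supported measure on $[0,1]$. If it has at most $M$ atoms in $[0,1)$, set $Q_M\alpha=\alpha$. Otherwise, take the $M$-point Gauss rule of the measure $(1-x)\,d\alpha(x)$. This rule has nodes $z_1,\dots,z_M\in(0,1)$ and weights $c_1,\dots,c_M>0$, and is exact for polynomials of degree at most $2M-1$ (Szegő, 1975, Chapter III). Set
$$
Q_M\alpha=w_0\delta_1+\sum_{m=1}^M\frac{c_m}{1-z_m}\,\delta_{z_m},
$$
where $w_0$ is chosen to preserve the total mass. This is the Gauss–Radau rule with a node at $1$.

A polynomial $f$ of degree at most $2M$ can be written as $f(1)+(1-x)g(x)$ with $\deg g\le 2M-1$, so it has the same integral under $\alpha$ and $Q_M\alpha$. The choice $f=\prod_m(x-z_m)^2$ gives $w_0\ge\alpha(\{1\})$. Hence
$$
Q_M\alpha\equiv_{2M}\alpha,\qquad (Q_M\alpha)(\{1\})\ge\alpha(\{1\}). \tag{3}
$$

> **Algorithm 1** Quadrature TS
>
> **Require:** number of arms $K$, nondecreasing integers $M(n)\ge1$.
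>
> Set $\beta_k:=\delta_1$ and $N_k:=0$ for $k\in[K]$. For $t=1,2,\dots$:
> 1. Draw $V_{\beta_k}$ independently for $k\in[K]$.
> 2. Pull the arm $I$ with the largest draw, and observe the reward $X$.
> 3. Update $N_I:=N_I+1$ and $\beta_I:=Q_{M(N_I)}(\beta_I+\delta_X)$.

**Remark 1** Suppose that $M(n)=M$ is constant. By (3), the state after rewards $X_1,\dots,X_n$ satisfies $\beta\equiv_{2M}\delta_1+\sum_j\delta_{X_j}$. Two states with the same moments coincide, because their difference has at most $2M+1$ atoms. The state is therefore a function of $n$ and of $2M$ power sums. For $M=1$, put $S_p=\sum_j(1-X_j)^p$ and $w=S_1^2/S_2$. When $S_1>0$, the draw is simply $1-(S_2/S_1)\,\mathrm{Beta}(w,n+1-w)$.

**Remark 2** A draw uses at most $M+1$ gamma variables. An update reduces at most $M+1$ atoms in $[0,1)$ to $M$, which amounts to one symmetric tridiagonal eigenvalue problem of size $M$ (Golub and Welsch, 1969). For a given $M$, neither cost depends on the number of rewards. We assume exact real arithmetic throughout.

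## 4. Main Results

Our first result does not involve bandits. Define
$$
\varepsilon_M=\sup d_{\rm K}(V_\alpha,V_\beta),
$$
where the supremum is over all counting measures $\alpha$ on $\mathbb R$ and all finitely supported positive measures $\beta\equiv_{2M}\alpha$.

**Theorem 3** *There is an absolute constant $C$ such that, for every $M\ge1$,*
$$
\frac1{16}\,\frac{4^{-M}}{\sqrt M}\le\varepsilon_M\le C\,\frac{4^{-M}}{\sqrt M}.
$$

The theorem applies to the Bayesian bootstrap of the mean of any real data set. Geometrically, it applies to the fraction of a simplex of any dimension that is cut off by a hyperplane.

Some assumption on the weights of $\alpha$ is essential. If all weights are multiplied by a factor tending to zero, the law of $V_\alpha$ tends to $\alpha/\alpha(\mathbb R)$, which $M+1$ atoms cannot in general approximate better than to order $1/M$.

Write QTS for Quadrature TS and NPTS for Non-parametric TS.

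**Theorem 4** *Let $M(n)=M$ be constant. For every reward table $r$,*
$$
d_{\rm TV}\big(P_r^{\rm QTS},P_r^{\rm NPTS}\big)\le KT\varepsilon_M .
$$
*This is at most $C/\sqrt M$ when $M\ge\frac12\log_2(KT)$. When $M\ge\log_2(KT)$, for all distributions $F_1,\dots,F_K$ on $[0,1]$,*
$$
\big|\mathrm E[R_T^{\rm QTS}]-\mathrm E[R_T^{\rm NPTS}]\big|\le\frac{C}{K\sqrt M}.
$$

One might hope to do better with statistics other than moments. Some regularity must be imposed, since a single real number can encode the whole history. We say that a policy *uses $D$ statistics* if it has the following form.

- Each arm $k$ has a vector $s_k\in\mathbb R^D$ with a fixed initial value. At the $n$-th pull, with reward $X$, it is replaced by $U_{k,n}(s_k,X)$, where $U_{k,n}$ is continuous.
- The arm is drawn, with fresh randomness, from a distribution that is an arbitrary function of the pull counts and of $s_1,\dots,s_K$.

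All these functions may depend on $T$. By Remark 1, Quadrature TS with constant $M$ uses $2M$ statistics.

**Theorem 5** *Let $K=2$ and let $T$ exceed an absolute constant. For every policy $\pi$ that uses $D\le(\log T)/25$ statistics, there is a reward table $r$ with $d_{\rm TV}(P_r^\pi,P_r^{\rm NPTS})\ge1/5$.*

Thus $\Theta(\log T)$ statistics are necessary and sufficient to imitate Non-parametric TS. The last result shows that Quadrature TS remains a good algorithm far below this threshold. For distributions on $[0,1]$, let
$$
\mathcal K^{[M]}_{\inf}(F,\mu)=\inf_{G\equiv_{2M}F}\mathcal K_{\inf}(G,\mu),\qquad \mathcal K_{\inf}^{[\infty]}=\mathcal K_{\inf}.
$$

**Theorem 6** *Let $\mu^*<1$ and $M_\infty=\lim_nM(n)\in\{1,2,\dots,\infty\}$. Quadrature TS satisfies*
$$
\mathrm E[R_T]\le\sum_{k:\Delta_k>0}\frac{\Delta_k\log T}{\mathcal K_{\inf}^{[M_\infty]}(F_k,\mu^*)}+o(\log T).
$$
*In particular, it is asymptotically optimal whenever $M(n)\to\infty$.*

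This requires neither the horizon nor a second look at past rewards. For finite $M_\infty$, the constant is the one obtained by Honda and Takemura (2012) for their moment version of DMED. If $\mu^*=1$, the regret is bounded, because a suboptimal arm is abandoned after its first reward below $1$.

### General Outline of the Proof

Theorem 3 is the combination of the following two propositions.

**Proposition 7** *If $\alpha$ is a counting measure and $\beta\equiv_{2M}\alpha$, then $d_{\rm K}(V_\alpha,V_\beta)\le C\,4^{-M}/\sqrt M$.*

**Proposition 8** *For every $M\geq 1$, there is a counting measure $\alpha$ on $[0,1]$ with $d_{\rm K}(V_\alpha,V_{Q_M\alpha})\ge4^{-M}/(16\sqrt M)$.*

Both are proved by Fourier inversion. The upper bound rests on the next lemma.

**Lemma 9** *Let $y_1,\dots,y_N\in\mathbb R$, let $\Lambda=\frac12\sum_j\log(1+y_j^2)$, and let $\gamma$ be any finite positive measure on these points. For every integer $\ell\ge1$, there is a complex polynomial $q$ of degree at most $\ell$ with $q(-i)=1$ and*
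$$
\int|q|^2d\gamma\le\gamma(\mathbb R)\,\big(1-e^{-\Lambda/\ell}\big)^\ell .
$$

The lemma explains the base $4$. At a frequency where the characteristic function has modulus $e^{-\Lambda}=(1-v)^\ell$, its relative error is governed by $v^\ell$. The absolute error is then governed by $(v(1-v))^\ell\le4^{-\ell}$.

**Proof of Theorem 4** Suppose that the two algorithms have taken the same actions so far. By Remark 1, their draws for each arm are within Kolmogorov distance $\varepsilon_M$. Replace the draws of one algorithm by those of the other, one arm at a time. Given the other draws, arm $k$ is selected when its draw lies in a certain half-line, and otherwise a fixed other arm is selected. Each replacement therefore changes the law of the action by at most $\varepsilon_M$ in total variation.

Coupling the actions round by round gives the first bound. The regret bound follows by averaging over the table, since $R_T$ is a function of the actions with values in $[0,T]$. ■

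For Theorem 5, the Borsuk–Ulam theorem gives two short histories that the policy confuses, as in the lower bounds for continuous widths of DeVore et al. (1989). We then construct a common continuation along which Non-parametric TS never forgets the difference.

For Theorem 6, let arm $1$ be optimal, let $\mu=\mu^*-\epsilon$ with $0<\epsilon<\mu^*$, and let $p_{k,n}$ be the conditional probability, given the rewards, that the draw of arm $k$ after $n$ pulls exceeds $\mu$. We use the decomposition of Agrawal and Goyal (2013) in the form of Lattimore and Szepesvári (2020, Theorem 36.2). It holds whenever the draws are conditionally independent and the law of each depends only on the rewards of its own arm. For a suboptimal arm $k$, it states that
$$
\mathrm E\Big[\sum_{t=1}^T\mathbb 1(I(t)=k)\Big]\le1+\underbrace{\sum_{n=0}^{T-1}P\Big(p_{k,n}>\frac1T\Big)}_{\text{(Post-CV)}}+\underbrace{\sum_{n=0}^{T-1}\mathrm E\Big[\frac1{p_{1,n}}-1\Big]}_{\text{(Pre-CV)}}.
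$$
Pinsker's inequality gives $\mathcal K_{\inf}^{[M_\infty]}(F_k,\mu^*)\ge2\Delta_k^2>0$, so Theorem 6 follows from the next two propositions.

**Proposition 10** *For every $0<\kappa<\mathcal K_{\inf}^{[M_\infty]}(F_k,\mu^*)$, there is $\epsilon\in(0,\mu^*)$ such that $\text{(Post-CV)}\le(\log T)/\kappa+O(1)$.*

**Proposition 11** *For every $\epsilon\in(0,\mu^*)$, we have $\text{(Pre-CV)}=O(1)$.*

## 5. Conclusion

We showed that $2M$ moments determine a Dirichlet average up to an error of exact order $4^{-M}/\sqrt M$. Consequently, Non-parametric TS can be reproduced over $T$ rounds from order $\log T$ statistics per arm, and not from fewer. The same compression is asymptotically optimal with any diverging number of atoms.

Several questions remain. The constants in front of $\log T$ in Theorems 4 and 5 do not match. Theorem 5 uses reward sequences that depend on $T$ and does not cover randomized updates, so a fixed stochastic instance may require fewer statistics. Finally, the value of $C$ given by our proof is large, and we have not studied floating-point errors or run experiments.

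## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

N. I. Akhiezer. *The Classical Moment Problem*. Oliver and Boyd, 1965.

D. Baudry, F. Pesquerel, R. Degenne, and O.-A. Maillard. Fast asymptotically optimal algorithms for non-parametric stochastic bandits. In *NeurIPS*, 2023.

D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV. *Journal d'Analyse Mathématique*, 17, 1966.

C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015.

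R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

I. Diakonikolas, D. M. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*, 2016.

E. Furman, D. Hackmann, and A. Kuznetsov. On log-normal convolutions: an analytical–numerical method with applications to economic capital determination. *Insurance: Mathematics and Economics*, 90, 2020.

J. Gil-Pelaez. Note on the inversion theorem. *Biometrika*, 38, 1951.

G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. *Mathematics of Computation*, 23, 1969.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

J. Honda and A. Takemura. Stochastic bandit based on empirical moments. In *AISTATS*, 2012.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

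T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

I. Moret. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis*, 34, 1997.

C. Riou and J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In *ALT*, 2020.

B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory of Probability and Its Applications*, 45, 2000.

D. B. Rubin. The Bayesian bootstrap. *The Annals of Statistics*, 9, 1981.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

S. Vashishtha and O.-A. Maillard. Bounded-memory Dirichlet process posterior sampling: logarithmic regret where parametric approximations stall. arXiv:2612.39248, 2026.

## Appendix A. Proof of Proposition 7

In this section, $\lesssim$ hides absolute constants. Since $\varepsilon_1\le1$, we may assume $M\ge2$.

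Suppose that $\alpha$ has at most $M$ distinct atoms. The square of the polynomial vanishing on them has integral zero under $\beta$, so $\beta$ is supported on these atoms, and equality of moments gives $\beta=\alpha$. We may thus assume that $\alpha$ has at least $M+1$ distinct atoms. The hypotheses are invariant under translation, so it suffices to bound $|P(V_\alpha>0)-P(V_\beta>0)|$.

For $\nu\in\{\alpha,\beta\}$, the numerator in (2) has a continuous law with characteristic function
$$
\varphi_\nu(t)=\exp\Big(-\int\log(1-itx)\,d\nu(x)\Big).
$$
The inversion formula of Gil-Pelaez (1951) gives
$$
P(V_\nu>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi_\nu(t)\,\frac{dt}t. \tag{4}
$$
The function
$$
\kappa_\nu(t):=-t\frac d{dt}\log|\varphi_\nu(t)|=\int\frac{t^2x^2}{1+t^2x^2}\,d\nu(x)
$$
is nondecreasing. Hence $|\varphi_\nu(s)|\le|\varphi_\nu(t)|(s/t)^{-\kappa_\nu(t)}$ for $s\ge t>0$, and
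$$
\int_t^\infty|\varphi_\nu(s)|\frac{ds}s\le\frac{|\varphi_\nu(t)|}{\kappa_\nu(t)}. \tag{5}
$$

### A.1. Comparing the Characteristic Functions

List the nonzero atoms of $\alpha$ with multiplicity as $x_1,\dots,x_N$, where $|x_1|\ge\dots\ge|x_N|$. At least $M$ of them are distinct. For $t>0$, put $z_t=-i/t$ and define, over complex polynomials $q$,
$$
\mathcal E(t)=\min\Big\{\sum_{j=1}^Nt^2x_j^2|q(x_j)|^2:\ \deg q\le M-1,\ q(z_t)=1\Big\}.
$$
Let $p_0,\dots,p_{M-1}$ be the orthonormal polynomials of $x^2d\alpha$. Expanding $q$ in this basis and applying the Cauchy–Schwarz inequality gives
$$
\mathcal E(t)/t^2=\Big(\sum_{k=0}^{M-1}|p_k(z_t)|^2\Big)^{-1}.
$$
The zeros of $p_k$ are real, so $|p_k(z_t)|$ is nonincreasing in $t$. Thus $\mathcal E(t)/t^2$ is positive, continuous and nondecreasing. Taking $q=1$ shows that it is at most $\sum_jx_j^2$.

Let $h(t)=\int\log(1-itx)\,d(\alpha-\beta)(x)$, so that $\varphi_\beta=e^h\varphi_\alpha$. We claim that
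$$
|h(t)|\le\int_0^t\mathcal E(s)\frac{ds}s\le\frac{\mathcal E(t)}2. \tag{6}
$$
This is a form of the Weyl disc estimate (Akhiezer, 1965), which we prove directly. Since the first moments agree,
$$
th'(t)=\int\frac{d\zeta(x)}{1-itx},\qquad d\zeta:=t^2x^2\,d(\alpha-\beta).
$$
The signed measure $\zeta$ annihilates polynomials of degree at most $2M-2$. If $q$ attains $\mathcal E(t)$, then $(1-q^2)/(1-itx)$, $q^2$ and $|q|^2$ are such polynomials of the real variable $x$. Therefore
$$
th'(t)=\int q(x)^2\Big(\frac1{1-itx}-\frac12\Big)d\zeta(x).
$$
The bracket has modulus $1/2$, so
$$
|th'(t)|\le\frac12\int t^2x^2|q|^2\,d(\alpha+\beta)=\mathcal E(t).
$$
Integrating and using the monotonicity of $\mathcal E(t)/t^2$ proves (6).

### A.2. Splitting the Integral

Let $\tau$ be the solution of $\mathcal E(\tau)=1$. Put $u=\tau^2x^2$ and $a=\int u\,d\alpha\ge\mathcal E(\tau)=1$. As $\alpha$ is a counting measure, $\int u^2d\alpha\le a^2$. Both integrals are the same for $\beta$, since $2M\ge4$. By the Cauchy–Schwarz inequality, for $\nu\in\{\alpha,\beta\}$,
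$$
\kappa_\nu(\tau)\ge\frac{(\int u\,d\nu)^2}{\int u(1+u)\,d\nu}\ge\frac{a}{1+a}\ge\frac12.
$$
By (6), $|\varphi_\beta(\tau)|\le2|\varphi_\alpha(\tau)|$. Hence (5) gives
$$
\int_\tau^\infty|\varphi_\alpha-\varphi_\beta|\frac{dt}t\le6|\varphi_\alpha(\tau)|.
$$
For $t\le\tau$, we have $|h(t)|\le1/2$, so $|\varphi_\alpha-\varphi_\beta|\le2|h||\varphi_\alpha|$. We insert the first bound of (6), exchange the two integrals and apply (5). Together with (4), this yields
$$
\pi\,|P(V_\alpha>0)-P(V_\beta>0)|\le2\underbrace{\int_0^\tau\frac{\mathcal E(t)|\varphi_\alpha(t)|}{\kappa_\alpha(t)}\frac{dt}t}_{\text{(A)}}+6\underbrace{|\varphi_\alpha(\tau)|}_{\text{(B)}}. \tag{7}
$$

### A.3. Removing the Outliers

Let $b=128$, $t_0=0$ and $t_k=b/|x_k|$ for $1\le k\le M-1$. Fix $0\le k\le M-2$ and $t\in(t_k,t_{k+1}]$, so that $t|x_j|>b$ exactly when $j\le k$. Define
$$
\ell=M-1-k,\qquad S=\sum_{j>k}t^2x_j^2,\qquad\Lambda=\frac12\sum_{j>k}\log(1+t^2x_j^2),\qquad v=1-e^{-\Lambda/\ell}.
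$$
Also let $\kappa=t\,d\Lambda/dt=\sum_{j>k}t^2x_j^2/(1+t^2x_j^2)$. Since $t|x_j|\le b$ for $j>k$,
$$
\kappa\le\kappa_\alpha(t),\qquad\kappa\le2\Lambda\le S\le(1+b^2)\kappa. \tag{8}
$$
Apply Lemma 9 to the points $y_j=tx_j$, $j>k$, with $\gamma=\sum_{j>k}y_j^2\delta_{y_j}$, and call the resulting polynomial $q_1$. Then
$$
q(x)=q_1(tx)\prod_{j\le k}\frac{1-x/x_j}{1-z_t/x_j}
$$
is admissible in the definition of $\mathcal E(t)$ and vanishes at $x_1,\dots,x_k$. At the remaining atoms, each factor of the product has modulus at most $2$, because $|x|\le|x_j|$ there and $z_t$ is purely imaginary. Combining this with $|\varphi_\alpha(t)|=\prod_j(1+t^2x_j^2)^{-1/2}$, we get
$$
\mathcal E(t)\le4^kSv^\ell,\qquad|\varphi_\alpha(t)|\le b^{-k}(1-v)^\ell. \tag{9}
$$
For $t\ge t_{M-1}$, we use instead
$$
|\varphi_\alpha(t)|\le b^{-(M-1)},\qquad\kappa_\alpha(t)\ge\tfrac12. \tag{10}
$$

### A.4. Bounding (A)

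On $(t_k,t_{k+1}]$, we have $dt/t=d\Lambda/\kappa$, and $S/\kappa^2\lesssim1/\Lambda$ by (8). Moreover, $\Lambda=-\ell\log(1-v)\ge\ell v$ and $d\Lambda=\ell\,dv/(1-v)$. By (9), the contribution of this interval to (A) is at most an absolute constant times
$$
\Big(\frac4b\Big)^k\int_0^1\big(v(1-v)\big)^{\ell-1}dv=\Big(\frac4b\Big)^k\frac{2}{\ell\binom{2\ell}{\ell}}\lesssim8^{-k}\,\frac{4^{-M}}{\sqrt\ell}.
$$
Since $M\le(k+2)\ell$ and $\sum_k8^{-k}\sqrt{k+2}<\infty$, these contributions sum to $O(4^{-M}/\sqrt M)$.

On $(t_{M-1},\tau]$, we have $\mathcal E\le1$, so (5) and (10) bound the contribution by $4b^{-(M-1)}$. Hence $\text{(A)}\lesssim4^{-M}/\sqrt M$.

### A.5. Bounding (B)

If $\tau>t_{M-1}$, then $\text{(B)}\le b^{-(M-1)}$. Otherwise $\tau\in(t_k,t_{k+1}]$ for some $k\le M-2$. Using $\mathcal E(\tau)=1$, (8) and (9),
$$
\text{(B)}=\mathcal E(\tau)^2|\varphi_\alpha(\tau)|\le8^{-k}S^2v^{2\ell}(1-v)^\ell\lesssim8^{-k}\ell^2\log^2(1-v)\,v^{2\ell}(1-v)^\ell.
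$$
Now $(1-v)\log^2(1-v)\le1$, $v^2(1-v)\le4/27$ and $1/8<4/27$. It follows that
$$
\text{(B)}\lesssim M^2(4/27)^{M-2}\lesssim4^{-M}/\sqrt M.
$$
Substituting both bounds in (7) proves the proposition. ■

## Appendix B. Proof of Proposition 8

We work on $[-1,1]$, which an increasing affine map sends to $[0,1]$. Trigonometric nodes were used for the Bernoulli analogue by Diakonikolas et al. (2016). Let $N=M+1$, $n=2M+1$ and
$$
\alpha=\sum_{j=1}^N\delta_{\cos\frac{(2j-1)\pi}{2N}},\qquad\beta=\frac Nn\sum_{j=0}^{n-1}\delta_{\cos\frac{2\pi j}n}.
$$
Both measures have mass $N$ and annihilate the Chebyshev polynomials of degrees $1,\dots,2M$, so $\beta\equiv_{2M}\alpha$. As $\beta$ has exactly $M$ atoms other than $1$, the uniqueness in Remark 1 shows that it is the Gauss–Radau rule of $\alpha$. By symmetry, $P(V_\alpha>0)=1/2$.

Write $t=2\rho/(1-\rho^2)$ with $\rho\in(0,1)$. Then
$$
1-it\cos\theta=\frac{(1-i\rho e^{i\theta})(1-i\rho e^{-i\theta})}{1-\rho^2}.
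$$
Both factors in the numerator have positive real part, so their principal logarithms add. Summing their power series over the $n$-th roots of unity gives
$$
\varphi_\beta(t)=(1-\rho^2)^N\big(1-(-1)^Mi\rho^n\big)^{-a},\qquad a=\frac{2N}n\in\Big(1,\frac43\Big].
$$
Since $a\arctan\rho^n\le\pi/3$, we have $\sin(a\arctan\rho^n)\ge\rho^n(1+\rho^{2n})^{-1/2}$. Thus
$$
(-1)^M\operatorname{Im}\varphi_\beta(t)=\frac{(1-\rho^2)^N\sin(a\arctan\rho^n)}{(1+\rho^{2n})^{a/2}}\ge\frac13(1-\rho^2)^N\rho^n.
$$
Also,
$$
\frac{dt}t=\frac{1+\rho^2}{\rho(1-\rho^2)}\,d\rho\ge\frac{2\,d\rho}{1-\rho^2}.
$$
By (4) and the substitution $v=\rho^2$,
$$
\Big|P(V_\beta>0)-\frac12\Big|\ge\frac1{3\pi}\int_0^1v^M(1-v)^Mdv=\frac1{3\pi(2M+1)\binom{2M}M}\ge\frac{4^{-M}}{16\sqrt M}.
$$
The last step uses $\binom{2M}M\le4^M/\sqrt{\pi M}$, $2M+1\le3M$ and $9\sqrt\pi<16$. ■

## Appendix C. Proof of Theorem 5

We rescale the rewards to $[-1,3]$, so that Non-parametric TS appends the value $3$. Let $m=\lfloor(\log T)/25\rfloor+2$ and $\eta=m^{-2}$. All $o(1)$ terms below refer to $T\to\infty$ and are uniform in the policy.

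### C.1. Two Tables with the Same Statistics

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Consider the real polynomials $g$ with
$$
\deg g\le m-1,\qquad g(3)=0,\qquad\max_{[-1,1]}|g|=\eta.
$$
They form a sphere in a normed space of dimension $m-1$.

Since $\eta<1$, the polynomial $\mathsf T_m+g$ has exactly one root $x_j(g)=\cos\theta_j$ with $\theta_j\in((j-1)\pi/m,j\pi/m)$ for each $j=1,\dots,m$. These roots are simple, hence continuous in $g$. From $|\cos m\theta_j|\le\eta$, we see that $\theta_j$ is within $2\eta/m$ of the midpoint of its interval. Thus
$$
|x_j(g)-x_j(-g)|\le4\eta/m. \tag{11}
$$

The vector $s_2$ obtained after the rewards $x_1(g),\dots,x_m(g)$ is a continuous function of $g$ with values in $\mathbb R^D$, and $D\le m-2$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm g$. Fix this pair, and write
$$
x_j^\pm=x_j(\pm g),\qquad W_\pm(z)=\prod_{j=1}^m(z-x_j^\pm)=2^{1-m}(\mathsf T_m\pm g)(z).
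$$
Note that $W_+(3)=W_-(3)$.

By Chebyshev's extremal inequality, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^m$ for $|x|\ge1$. The affine map from $[2,3]$ onto $[-1,1]$ sends $[-1,1]$ to $[-7,-3]$, so $\max_{[2,3]}|g|\ge\eta14^{-m}$. This maximum is attained at some $y\in[2,3)$, because $g(3)=0$. As $0<W_\pm(y)\le4^m$,
$$
\Big|\frac1{W_+(y)}-\frac1{W_-(y)}\Big|\ge\eta\,448^{-m}. \tag{12}
$$

In the table $r^\pm$, arm $1$ always returns $1$, and arm $2$ returns
$$
x_1^\pm,\dots,x_m^\pm,\ y,\ 1,1,1,\dots
$$
Let $\sigma$ and $\sigma'$ be the rounds of the $m$-th and $(m+1)$-th pulls of arm $2$, set to $T+1$ if these pulls do not occur. Let $Y=(\sigma,I(\sigma+1),\dots,I(T))$.

### C.2. Selection Probabilities of Non-parametric TS

Let $\alpha=\sum_{j=0}^n\delta_{a_j}$, and suppose that each point larger than $v$ occurs only once. Then (Curry and Schoenberg, 1966)
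$$
P(V_\alpha>v)=\sum_{j:a_j>v}\frac{(a_j-v)^n}{\prod_{l\ne j}(a_j-a_l)}. \tag{13}
$$
This also follows from (2) by expanding $\prod_j(1-it(a_j-v))^{-1}$ in partial fractions.

Arm $1$ is pulled at the first round. After $n_1\ge1$ pulls, its draw is $1+2B$ with $B\sim\mathrm{Beta}(1,n_1)$. Let $p^\pm(n_1,n_2)$ be the probability of selecting arm $2$ on table $r^\pm$ when the counts are $(n_1,n_2)$, and put $n=n_1+n_2$.

**Case $n_2\le m$.** Only the point $3$ contributes to (13), so
$$
p^\pm(n_1,n_2)=\mathrm E[(1-B)^{n_2}]\prod_{j\le n_2}\frac2{3-x_j^\pm}=\frac{n_1}n\prod_{j\le n_2}\frac2{3-x_j^\pm}\ge\frac{2^{-m}}{m+1}.
$$
Hence $\mathrm E[\sigma']\le1+(m+1)^22^m=o(T)$ on both tables.

By (11), $|\log(p^+/p^-)|\le2\eta$. Couple the two runs by using the same uniform variable at each round. While their counts agree, given that at least one run pulls arm $2$, both do so with probability at least $e^{-2\eta}$. Therefore the laws of $\sigma$ on the two tables are within total variation distance $2\eta m=2/m$.

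**Case $n_2>m$.** The point $3$ contributes equally on both tables, because $W_+(3)=W_-(3)$. The point $y$ contributes
$$
-\frac{(y-1)^{m+1}}{(3-y)\,W_\pm(y)}\ \mathrm E\Big[\Big(1-\frac{2B}{y-1}\Big)_+^{n_2}\Big].
$$
Since $y\ge2$, the expectation is at least
$$
\frac12P\Big(B\le\frac1{4n}\Big)\ge\frac12\big(1-e^{-n_1/(4n)}\big)\ge\frac{n_1}{16n}.
$$
The sign of $p^+-p^-$ does not depend on the counts. After exchanging the two tables if necessary, (12) gives
$$
p^+(n_1,n_2)-p^-(n_1,n_2)\ge\delta\,\frac{n_1}n,\qquad\delta:=\frac{448^{-m}}{16m^2}. \tag{14}
$$
As $(\log448)/25<1/4$, we have $\delta\ge T^{-1/4}$ for large $T$.

In this second case, arm $1$ is selected with probability at least $1/9$. Indeed, $x_m^\pm\le0$, so by (2) the draw of arm $2$ is at most $1$ with probability at least $P(2E_1+2E_2\le E_3)=1/9$, where the $E_j$ are independent standard exponential variables.

### C.3. Distinguishing the Tables

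Let $N_k(t)$ be the number of pulls of arm $k$ before round $t$, and set
$$
Z=\sum_{t=\sigma'+1}^T\Big(\mathbb 1(I(t)=2)-p^-(N_1(t),N_2(t))\Big).
$$
This is a function of $Y$.

For Non-parametric TS on $r^-$, $Z$ is a sum of martingale differences bounded by $1$, so $P(Z>T^{2/3})=o(1)$.

On $r^+$, $Z$ is such a sum plus the sum of the differences in (14). With probability $1-o(1)$, we have $\sigma'\le T/4$, and arm $1$ is pulled at least $T/40$ times during $(T/4,T/2]$. On this event, $n_1/n\ge1/40$ at every round after $T/2$, so the differences add up to at least $T^{3/4}/80$. Hence $P(Z>T^{2/3})=1-o(1)$. Under Non-parametric TS, the two laws of $Y$ are therefore at total variation distance $1-o(1)$.

Now suppose that $\pi$ is within distance $\epsilon$ of Non-parametric TS on both tables. Its two laws of $\sigma$ are then within $2\epsilon+2/m$. Given $\sigma\le T$, the counts and the statistics after round $\sigma$ are the same on both tables, and so are all future rewards. Under $\pi$, the conditional law of $Y$ given $\sigma$ is thus the same on both tables, and its two laws of $Y$ are also within $2\epsilon+2/m$.

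The triangle inequality gives $1-o(1)\le4\epsilon+2/m$. Hence $\epsilon\ge1/5$ for large $T$. ■

## Appendix D. Proof of Proposition 10

By (1), $\mathcal K_{\inf}(G,\mu)$ is a supremum of functions that are jointly continuous in $\mu\in(0,1)$ and in $G$ for weak convergence. It is therefore lower semicontinuous.

We claim that there are $\epsilon\in(0,\mu^*)$ and a finite $m\le M_\infty$ such that, for every distribution $G$ on $[0,1]$,
$$
\max_{1\le j\le2m}\Big|\int x^j\,d(G-F_k)\Big|\le\epsilon\quad\Longrightarrow\quad\mathcal K_{\inf}(G,\mu^*-\epsilon)>\kappa. \tag{15}
$$
Otherwise, take counterexamples with $\epsilon\to0$ and $m\to M_\infty$, and extract a weak limit $G$. It satisfies $\mathcal K_{\inf}(G,\mu^*)\le\kappa$. It also satisfies $G\equiv_{2M_\infty}F_k$, which means $G=F_k$ if $M_\infty=\infty$. This contradicts the choice of $\kappa$.

Let $X_1,X_2,\dots$ be the rewards of arm $k$, and let $\beta^{(n)}$ be its state after $n$ pulls. Choose $n_0$ with $M(n_0)\ge m$. By (3), the updates after $n_0$ preserve moments up to order $2m$, so
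$$
\Big|\int x^jd\beta^{(n)}-\sum_{l=1}^nX_l^j\Big|\le n_0+1\qquad(1\le j\le2m,\ n\ge n_0).
$$
By Hoeffding's inequality, $G_n=\beta^{(n)}/(n+1)$ satisfies the hypothesis of (15), except on an event whose probability is summable in $n$.

Put $u(x)=(\mu-x)/(1-\mu)$. For every $\lambda\in[0,1)$, Markov's inequality and (2) give
$$
p_{k,n}\le\exp\Big(-\int\log(1+\lambda u)\,d\beta^{(n)}\Big).
$$
Thus $p_{k,n}\le e^{-(n+1)\mathcal K_{\inf}(G_n,\mu)}$ by (1). Outside the exceptional event, this is at most $1/T$ as soon as $n\ge(\log T)/\kappa$. ■

## Appendix E. Proof of Proposition 11

Let $X_1,X_2,\dots$ be the rewards of arm $1$, let $\beta^{(n)}$ be its state after $n$ pulls, and write $p_n=p_{1,n}$. Since $p_0=1$, we take $n\ge1$. By (3), $\nu=\beta^{(n)}-\delta_1$ is a positive measure of mass $n$. With $u$ as in Appendix D, define
$$
\Psi(\lambda)=\int\log(1+\lambda u)\,d\nu,\qquad W(\lambda)=\prod_{l=1}^n\big(1+\lambda u(X_l)\big).
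$$

### E.1. The Effect of Merging

We first show that
$$
\Psi(\lambda)\le\log W(\lambda)\qquad\text{for all }\lambda\in[0,1). \tag{16}
$$
This comes from the classical extremal property of the Gauss–Radau rule, also used by Honda and Takemura (2012).

All derivatives of $f=\log(1+\lambda u)$ of positive order are nonpositive on $[0,1]$. Consider a nontrivial step $\alpha\mapsto Q_M\alpha$. Let $H$ be the polynomial of degree at most $2M$ that interpolates $f$ at $1$, and both $f$ and $f'$ at $z_1,\dots,z_M$. For each $x\in[0,1]$, there is $\xi\in[0,1]$ with
$$
f(x)-H(x)=\frac{f^{(2M+1)}(\xi)}{(2M+1)!}(x-1)\prod_{m=1}^M(x-z_m)^2\ge0.
$$
Hence $\int f\,dQ_M\alpha=\int H\,dQ_M\alpha=\int H\,d\alpha\le\int f\,d\alpha$. Induction on $n$ gives (16).

### E.2. A Lower Bound for Arbitrary Weights

Write $\nu=\sum_jw_j\delta_{z_j}$ and $S=\sum_jG_ju(z_j)$, with $G_j$ as in (2). The remaining unit mass at $1$ carries an independent standard exponential weight, and $u(1)=-1$. Therefore $p_n=\mathrm E[e^{-S_+}]$, conditionally on the rewards.

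Let $\eta=n^{-1/4}/2$, and let $\lambda$ maximize the concave function $\Psi$ on $[0,1-\eta]$. Under the tilted law with density $e^{-\lambda S+\Psi(\lambda)}$, the variable $S$ has mean $\Psi'(\lambda)$ and variance
$$
\int\frac{u^2}{(1+\lambda u)^2}\,d\nu\le\frac n{\eta^2(1-\mu)^2}.
$$
Changing measure and applying Jensen's inequality, we obtain
$$
-\log p_n\le\Psi(\lambda)-\lambda\Psi'(\lambda)+\Psi'(\lambda)_++\frac{\sqrt n}{\eta(1-\mu)}.
$$
If $\lambda<1-\eta$, the two middle terms vanish. If $\lambda=1-\eta$, their sum is $\eta\Psi'(\lambda)\le\eta n/(1-\mu)$. By (16),
$$
\frac1{p_n}\le\exp\Big(\frac{3n^{3/4}}{1-\mu}\Big)\max_{\lambda\in[0,1]}W(\lambda). \tag{17}
$$

### E.3. Summing over the Number of Pulls

Let $A_n$ be the event $\frac1n\sum_lX_l<\mu+\epsilon/2$. By Hoeffding's inequality, $P(A_n)\le e^{-n\epsilon^2/2}$.

Outside $A_n$, the mean of $\beta^{(n)}/(n+1)$ is at least $\mu+\epsilon/2$. Markov's inequality and the bound $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ give
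$$
1-p_n\le\exp\Big(-\int\log\big(1-\tfrac\epsilon4(\mu-x)\big)\,d\beta^{(n)}\Big)\le e^{-(n+1)\epsilon^2/16}.
$$
The contribution of the complements of the $A_n$ to (Pre-CV) is therefore $O(1)$.

On $A_n$, we use (17). Since $1+\lambda u=(1-\lambda)+\lambda(1+u)$ and $1+u\ge0$, the polynomial $W$ is a nonnegative combination of the polynomials $\binom nj\lambda^j(1-\lambda)^{n-j}$. Each of these is at most $1$ and has integral $1/(n+1)$, so
$$
\max_{[0,1]}W\le(n+1)\int_0^1W(\lambda)\,d\lambda.
$$
The variable $1+u(X_1)$ is bounded and has mean $(1-\mu^*)/(1-\mu)<1$. Thus $\mathrm E[(1+u(X_1))^a]\le1$ for some $a>1$. By convexity and independence, $\mathrm E[W(\lambda)^a]\le1$ for all $\lambda\in[0,1]$. Hölder's inequality now gives
$$
\mathrm E\Big[\frac{\mathbb 1(A_n)}{p_n}\Big]\le(n+1)\exp\Big(\frac{3n^{3/4}}{1-\mu}-\Big(1-\frac1a\Big)\frac{n\epsilon^2}2\Big),
$$
which is summable in $n$. ■

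## Appendix F. Proof of Lemma 9

Let $s$ be the number of support points of $\gamma$. If $s\le\ell$, take $q$ vanishing on the support. Assume now that $s>\ell$.

Let $\pi_0,\dots,\pi_s$ be the monic orthogonal polynomials of $\gamma$, where $\pi_s$ is the one vanishing on the support. For $k<s$, put
$$
h_k=\int\pi_k^2\,d\gamma,\qquad A_k=\sum_{j=0}^k\frac{|\pi_j(i)|^2}{h_j},\qquad\rho_k=\operatorname{Im}\frac{\pi_{k+1}(i)}{\pi_k(i)},
$$
and set $A_{-1}=0$. By the Cauchy–Schwarz inequality, the minimum of $\int|q|^2d\gamma$ over $\deg q\le\ell$ and $q(-i)=1$ equals $1/A_\ell$. Also, $1/A_0=\gamma(\mathbb R)$.

The Christoffel–Darboux formula at the points $i$ and $-i$ reads
$$
A_k=\frac{\operatorname{Im}\big(\pi_{k+1}(i)\overline{\pi_k(i)}\big)}{h_k}=\rho_k\,(A_k-A_{k-1}).
$$
Thus $\rho_k\ge1$ and $A_{k-1}/A_k=1-1/\rho_k$. Since $|\pi_{k+1}(i)/\pi_k(i)|\ge\rho_k$,
$$
\prod_{k=1}^\ell\rho_k\le\prod_{k=0}^{s-1}\rho_k\le|\pi_s(i)|\le\prod_{j=1}^N\sqrt{1+y_j^2}=e^\Lambda.
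$$
Two applications of the inequality of arithmetic and geometric means now give
$$
\frac{A_0}{A_\ell}=\prod_{k=1}^\ell\Big(1-\frac1{\rho_k}\Big)\le\Big(1-\frac1\ell\sum_{k=1}^\ell\frac1{\rho_k}\Big)^\ell\le\big(1-e^{-\Lambda/\ell}\big)^\ell.
$$
■
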